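\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\hfill\rule{7pt}{7pt}\vspace{0.125in}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{A Topology-Independent Threshold for Correcting Randomly Located Bad Data in Nonlinear Line Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state estimation on a network in which each line measures the relative state of its two ends. Lines fail independently with probability at most $p$, and an adversary then chooses the readings of the failed lines. We prove that for every $\eta>0$ there is a constant $p>0$, the same for all networks, at which one can efficiently find a state that fits all but an expected $\eta$ fraction of the lines. No degree, expansion or null space condition is imposed. For linear difference measurements, $\ell_1$ minimization achieves this once a few lines, selected from the topology alone, are dropped. For nonlinear measurements with values in a finite group, a semidefinite program achieves it in time polynomial in the sizes of the network and the group, and $p$ does not depend on the group either. With adversarial failure locations, this task is hard under the Unique Games Conjecture. As an application, we treat AC power networks with a voltage and power flow meter on each line. For every topology and every operating point, with noise level $\epsilon$ on $n$ lines, we recover the angle differences across most lines to within $O(\epsilon\log^3 n)$, in time polynomial in $n$ and $1/\epsilon$.
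\end{abstract}

\section{Introduction}
A state estimator for a power network has to work with the lines that were built. Some of its meter readings are grossly wrong, and the correct ones are nonlinear functions of the bus voltages. Minimizing the $\ell_1$ norm of the residual is a classical remedy for such bad data \cite{KV}, and it corrects a constant fraction of them when the measurement matrix is Gaussian \cite{CT}. Xu, Wang, Cai and Tang \cite{XWCT} carried this theory to nonlinear measurements. Their iteration converges if the Jacobians satisfy a balancedness condition and the nonlinearity is mild. They tested it on the IEEE 30-bus system with randomly located bad data, observed nonzero errors even without noise, and noted that this system was not known to meet their conditions.

Conditions for exact recovery must in fact fail on large sparse networks. If a constant fraction of the meters are bad, some buses will be seen only by bad meters. The most one can ask is that the damage stay confined, so that the estimate is right on nearly all lines. This paper asks whether that can be achieved efficiently with no condition on the network at all.

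We model the network by a graph $G$ with $m$ vertices and $n$ oriented edges, called lines. Parallel lines are allowed, and loops and isolated vertices are not. Vertex $i$ has a state $x_i$ in a group $\Gamma$. Apart from noise, line $l=(i,j)$ reports
\begin{equation}\label{eq:model}
y_l=x_ix_j^{-1}\qquad\text{unless } l\in K .
\end{equation}
The set $K$ of bad lines is \emph{$p$-random}: the lines belong to it independently, each with probability at most $p$. The state, the noise and the bad readings may all be chosen after $K$ is known. The DC power flow model has $\Gamma=\mathbb R$. In the AC model, line meters determine angle differences modulo $2\pi$, so $\Gamma$ is the circle. An estimator must output a state, so its predicted readings must be consistent around every cycle.

We show that a positive failure rate can be tolerated on all graphs simultaneously. For $\Gamma=\mathbb R$, Theorem \ref{thm:linear} does this with one linear program. Our main result is Theorem \ref{thm:main}. For every $\eta>0$ it gives a constant $p>0$ such that, for every graph and every finite group, an algorithm running in time polynomial in $n$ and $|\Gamma|$ fits all but $\eta n$ lines in expectation. The theorem also allows small noise. Theorem \ref{thm:ac} applies it to AC networks with line meters, without an initial guess or a small-angle assumption.

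Earlier guarantees for nonlinear state estimation place conditions on the measurement system \cite{XWCT,JLSB,WGC}. For general linear systems with randomly located errors, the method of \cite{DPT} is analyzed with $\tilde O(m^3)$ measurements, whereas a sparse network has $O(m)$. Model (\ref{eq:model}) is also known as group synchronization, and recovery has been proved on particular graphs, such as complete graphs \cite{WS} and grids \cite{AMMSS}.

The closest results come from the theory of unique games. If a $p$ fraction of the lines are bad at adversarial locations, the fraction left unfitted can be held to $O(\sqrt{p\log|\Gamma|})$ \cite{CMM} or $O(p\log n)$ \cite{GT}. On expanders the logarithms can be removed \cite{AKKSTV}. Under the Unique Games Conjecture they cannot be removed on general graphs, even for cyclic groups \cite{KKMO}. Kolla, Makarychev and Makarychev \cite{KMM} studied random locations with adversarial values, as we do. They allow general permutation constraints and larger $p$, but require average degree at least of order $\log|\Gamma|$. To our knowledge, Theorem \ref{thm:main} is the first guarantee at a constant failure rate that is uniform over graphs and groups.

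The results have two main limits. The constants $p$ that we obtain are very small, so they establish the existence of a threshold and not a practical value. Also, each measurement involves two vertices, so injection meters are not used.

Section \ref{sec:linear} treats linear measurements, using a count of minimal cuts from Section \ref{sec:cuts}. Section \ref{sec:nonlinear} presents and analyzes the nonlinear algorithm, and does not depend on the two sections before it. Section \ref{sec:power} gives the application to power networks. Throughout, $\log$ is to base $2$. We write $\cut(A,B)$ for the number of lines between disjoint vertex sets $A$ and $B$, and $\partial A$ for the set of lines leaving $A$. As is customary, we treat convex programs of polynomial size as solvable exactly in polynomial time.

\section{Bad Data Correction for Linear Line Measurements}\label{sec:linear}
Let $H$ be the $n\times m$ incidence matrix of $G$, so that $(H\x)_l=x_i-x_j$ for $l=(i,j)$. We observe $\y=H\x+\e+\bv$, where $\e$ is supported on $K$ and $\bv$ is noise.

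Plain $\ell_1$ minimization has no topology-independent threshold. To see this, take vertices $0,\dots,w$ and join consecutive ones by $w$ parallel lines. Connect them to a reference vertex by disjoint paths of length $\lceil\sqrt w\rceil$, using $2w$ paths for each of $0$ and $w$, and one path for every other vertex. Let the true state be zero. If lines fail with a fixed probability $p>0$, then every path contains a bad line with probability tending to $1$ as $w\to\infty$. The adversary can then make each path to vertex $i$ report the value $i$. After eliminating the interior vertices of the paths, the objective is
\[
w\sum_{i<w}|x_{i+1}-x_i|+\sum_{0<i<w}|x_i-i|+2w|x_0|+2w|x_w-w| .
\]
Its unique minimizer is $x_i=i$, which is wrong on $w^2=(1-o(1))n$ lines.

We avoid this failure by dropping some lines first. Effective resistances are computed with unit resistance on every line.

\begin{theorem}[Alev, Anari, Lau and Oveis Gharan \cite{AALO}]\label{thm:aalo}
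For $0<\eta<1$, one can partition the vertices in polynomial time so that at most $\eta n/2$ lines join different parts, and within the subgraph induced by each part all effective resistances are at most $C\eta^{-3}$. Here $C$ is an absolute constant.
\end{theorem}

Let $I$ be the set of lines inside the parts, and let $\hat\x$ be any solution of
\begin{equation}\label{eq:lav}
\min_{\x}\ \|(\y-H\x)_I\|_1 .
\end{equation}

\begin{theorem}\label{thm:linear}
There is an absolute constant $c_0>0$ with the following property. Let $G$ be any graph, let $0<\eta<1$, and let $K$ be $p$-random with $p=c_0\eta^{28}$. Then there is a set $F$ of lines, depending only on $G$, the partition and $K$, such that $\E|F|\le\eta n$ and, for all $\x$, $\e$ and $\bv$ as above,
\[
\|(H\hat\x-H\x)_{\overline F}\|_1\le4\|\bv\|_1 .
\]
\end{theorem}

\begin{proof}
A \emph{bond} of a connected graph is a cut whose two sides are both connected. Call a bond of one of the parts \emph{heavy} if at least a quarter of its lines are bad. Let $F$ consist of the lines outside $I$ and the lines of all heavy bonds.

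A bond with $t$ lines is heavy with probability at most $2^tp^{t/4}$. Put $R=\max(1,C\eta^{-3})$. By Theorem \ref{thm:cuts} below, a given line of $I$ lies in a heavy bond with probability at most
\[
\sum_{t\ge1}\big(2(102R)^2p^{1/4}\big)^t .
\]
This is at most $\eta/2$ when $c_0$ is small, so $\E|F|\le\eta n$.

Now restrict all vectors to $I$, and let $\w=H(\x-\hat\x)$. Every vector of a subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree in sign with it \cite{Rock}. Here each such summand is supported on a bond and has constant magnitude there. Let $\w'$ be the sum of the summands on heavy bonds, and let $\w''=\w-\w'$. Since there is no cancellation,
\[
|w_l|=|w'_l|+|w''_l|\ \text{ for all } l,\qquad \|\w''_K\|_1\le\tfrac14\|\w''\|_1 .
\]
The vector $\w'+\e+\bv$ is the residual of some state, so optimality gives $\|\w+\e+\bv\|_1\le\|\w'+\e+\bv\|_1$. Hence
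\[
2\|\bv\|_1\ge\|\w+\e\|_1-\|\w'+\e\|_1\ge\|\w''_{\overline K}\|_1-\|\w''_K\|_1\ge\tfrac12\|\w''\|_1 .
\]
Outside $F$ we have $\w=\w''$, which completes the proof.
\end{proof}

\section{Bounding the Number of Minimal Cuts}\label{sec:cuts}
Easo, Severo and Tassion \cite{EST} proved an exponential bound on the number of minimal cutsets in uniformly transient infinite graphs. We need a finite version of their theorem. We prove it by counting spanning trees, using standard facts about electrical networks \cite{LP}.

\begin{theorem}\label{thm:cuts}
Suppose that all effective resistances in a connected graph are at most $R$, where $R\ge1$. Then each line lies in at most $(102R)^{2t}$ bonds with $t$ lines.
\end{theorem}

\begin{proof}
Let $\tau$ count spanning trees, and fix a line $l$. Removing $l$ from a spanning tree that contains it determines a bond through $l$. The bond with sides $A$ and $A'$ arises from exactly $\tau(A)\tau(A')$ trees. It therefore suffices to show, for every bond with $t$ lines, that
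\begin{equation}\label{eq:trees}
\tau(G)\le(102R)^{2t}\tau(A)\tau(A').
\end{equation}

Let $U$ be the set of endpoints of the bond in $A$, and let $R_A$ denote effective resistance in the subgraph induced by $A$. Shorting $U\cup A'$ shows that $R_A(i,U)\le R$ for all $i\in A$. Eliminate the vertices of $A\setminus U$. This leaves an equivalent network on $U$, with conductances $c_{ab}$.

We claim that every cut of this network has conductance at least $1/(9R)$. That conductance is the energy of the voltage $\varphi$ on $A$ that equals $0$ and $1$ on the two parts of $U$. If $\varphi$ changes by at least $1/3$ across some line, the claim holds. Otherwise, since $A$ is connected, $\varphi(i)\in[1/3,2/3]$ for some $i$. The function $\min(\varphi,1-\varphi)$ vanishes on $U$ and is at least $1/3$ at $i$, so its energy is at least $1/(9R)$. The energy of $\varphi$ is no smaller.

Join two points of $U$ when their resistance is at most $\theta$, and let $k(\theta)$ be the number of components. Applying the claim to each component gives
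\[
k(\theta)-1\le18R\sum_{\{a,b\}}c_{ab}\mathbf 1\{R_A(a,b)>\theta\}.
\]
The integral of the left side over $\theta>0$ is the length of a minimum spanning tree of $U$ in the metric $R_A$. By Foster's identity, $\sum c_{ab}R_A(a,b)=|U|-1$. So this tree has length at most $18Rt$. Traversing it and skipping vertices, we can order any nonempty $J\subseteq U$ as $a_0,\dots,a_r$ with $\sum_jR_A(a_{j-1},a_j)\le36Rt$.

Identifying two vertices multiplies the number of spanning trees by the resistance between them. Writing $A/J$ for $A$ with $J$ identified, we obtain for $r\ge1$
\[
\frac{\tau(A/J)}{\tau(A)}=\prod_{j=1}^rR_A(a_j,\{a_0,\dots,a_{j-1}\})\le\Big(\frac{36Rt}{r}\Big)^r\le(36R)^t .
\]
The final bound also holds for $r=0$. Now $\tau(A/J)$ counts the spanning forests of $A$ with exactly one point of $J$ in each component. Hence at most $2^t(36R)^t\tau(A)$ spanning forests of $A$ have every component meeting $U$. The same argument applies to $A'$. A spanning tree of $G$ consists of two such forests and a subset of the bond. Since $8\cdot36^2\le102^2$, this proves (\ref{eq:trees}).
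\end{proof}

\section{Bad Data Correction for Nonlinear Line Measurements}\label{sec:nonlinear}
When the states lie in a finite group or on the circle, minimizing the residual is no longer a convex problem. Local consistency checks do not suffice either, because a sparse graph need not have any short cycles. We state the guarantee in Subsection \ref{sub:guarantee} and the algorithm in Subsection \ref{sub:algorithm}. The remaining two subsections contain the proof.

\subsection{The Guarantee}\label{sub:guarantee}
\begin{definition}
A metric $\rho$ on a finite group $\Gamma$ is \emph{admissible} if it takes values in $[0,1]$, is invariant under left and right multiplication, and makes the matrix $(1-\rho(a,b))_{a,b\in\Gamma}$ positive semidefinite. Its \emph{width} $\omega$ is the number of elements at distance less than $1$ from the identity.
\end{definition}

The cost of a state $z$ is
\[
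\cost(z)=\sum_{l=(i,j)}\rho(z_iz_j^{-1},y_l).
\]
The metric $\rho(a,b)=\mathbf 1\{a\ne b\}$ is admissible on every finite group. It has $\omega=1$, and its cost is the number of readings that $z$ fails to fit. Other metrics will serve to accommodate noise.

\begin{theorem}\label{thm:main}
For every $0<\eta<1$ there are a constant $p>0$ and a deterministic algorithm with the following property. Let $G$ be any graph with $n$ lines, let $\Gamma$ be any finite group with an admissible metric, and let $K$ be $p$-random. Then the output $\hat x$ satisfies
\[
\E\,\max_{x,y}\ \cost(\hat x)\le\eta n,
\]
where the maximum is over all states $x$ and readings $y$ such that
\begin{equation}\label{eq:noise}
\rho(y_l,x_ix_j^{-1})\le p/\log^3(2n)\qquad\text{for all } l=(i,j)\notin K .
\end{equation}
For fixed $\eta$, the running time is polynomial in $n$, $|\Gamma|$ and $\omega^{\log\log(4n)}$.
\end{theorem}

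In particular, in the noiseless model (\ref{eq:model}), all but $\eta n$ readings in expectation can be fitted exactly in time polynomial in $n$ and $|\Gamma|$.

\subsection{The Algorithm}\label{sub:algorithm}
We will reduce to graphs of degree at most $\Delta$, where $\Delta\ge4$ is an absolute constant. The parameters are chosen in this order: a small $\lambda\in(0,1)$, a large integer $t_0$, and a small $p$. All three depend only on $\eta$.

For a graph of degree at most $\Delta$ with Laplacian $L$, put $P=\mathrm{Id}-L/(2\Delta)$. This matrix is symmetric and stochastic, and its eigenvalues lie in $[0,1]$. For a scalar or vector valued function $f$ on the vertices, write $\nabla_lf=f_i-f_j$ and $\mathcal E(f)=\sum_l\|\nabla_lf\|^2$.

\begin{definition}
The graph is \emph{$t$-diffusive} if $P^{2t}(i,i)\le e^{-\lambda t}$ for every vertex $i$.
\end{definition}

The next lemma is a form of the argument of Arora, Barak and Steurer \cite{ABS}.

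\begin{lemma}\label{lem:diff}
Let the graph have $N\ge1$ vertices. If it is not $t$-diffusive, one can find in polynomial time a nonempty set $A$ with $|A|\le\Delta^t$ and $|\partial A|\le2\Delta\sqrt\lambda\,|A|$. If it is $t$-diffusive, then
\begin{itemize}
\item[(a)] $|\partial A|\ge\lambda|A|$ whenever $|A|\le e^{\lambda t/2}$;
\item[(b)] at most $Ne^{-\lambda t/2}$ eigenvalues of $L$ lie in $[0,\lambda]$;
\item[(c)] $t\le(\log N)/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\|P^t\mathbf 1_i\|^2>e^{-\lambda t}$. Then for some $k<t$, the function $f=P^k\mathbf 1_i$ satisfies $\|Pf\|^2\ge(1-\lambda)\|f\|^2$. Since $\langle f,Pf\rangle\ge\|Pf\|^2$, we get $\mathcal E(f)\le2\Delta\lambda\|f\|^2$. The Cauchy--Schwarz inequality gives $\sum_l|\nabla_l(f^2)|\le2\Delta\sqrt\lambda\|f\|^2$. Hence some nonempty set $\{f^2>\theta\}$ with $\theta\ge0$ has the required boundary. It lies within distance $t-1$ of $i$, so it has at most $\Delta^t$ vertices.

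Now let the graph be $t$-diffusive. Since $P^{2t}$ is positive semidefinite, all its entries are at most $e^{-\lambda t}$. For (a), put $\beta=|\partial A|/(2\Delta|A|)\le1/2$. By Jensen's inequality,
\[
e^{-4\beta t}\le(1-\beta)^{2t}\le\frac{\langle\mathbf 1_A,P^{2t}\mathbf 1_A\rangle}{|A|}\le|A|e^{-\lambda t}\le e^{-\lambda t/2}.
\]
Thus $\beta\ge\lambda/8$, which gives (a). Each eigenvalue counted in (b) contributes at least $(1-\lambda/8)^{2t}\ge e^{-\lambda t/2}$ to $\operatorname{tr}P^{2t}\le Ne^{-\lambda t}$. Finally, (c) follows from $\|P^t\mathbf 1_i\|^2\ge1/N$.
\end{proof}

On a $t$-diffusive graph we use the following semidefinite program, with $s=\lceil\log t\rceil$. For every ordered pair of vertices there is a probability vector $Q_{ij}$ on $\Gamma$, which represents $z_iz_j^{-1}$. Each $Q_{ii}$ is the point mass at the identity. Put $D_{ij}(g)=\sum_aQ_{ij}(a)\rho(a,g)$. We solve
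\begin{equation}\label{eq:sdp}
\min\ \sum_lq_l,\qquad\text{where } q_l=D_{ij}(y_l)\ \text{ for } l=(i,j),
\end{equation}
subject to three families of constraints.
\begin{itemize}
\item[(C1)] The matrix with entry $1-D_{ij}(ab^{-1})$ in row $(i,a)$ and column $(j,b)$ is symmetric and positive semidefinite.
\item[(C2)] $D_{ik}(gh)\le D_{ij}(g)+D_{jk}(h)$ for all $i,j,k$ and all $g,h$.
\item[(C3)] Let $W$ be any connected set of at most $s$ vertices, and let $r$ be any vertex. There is a random assignment $\xi$ of group elements to $W$ and its neighbors such that each $\xi_i$ has law $Q_{ir}$, and $\E\rho(\xi_i\xi_j^{-1},y_l)\le q_l$ for every line $l=(i,j)$ meeting $W$.
\end{itemize}
Any state $z$ gives a feasible point of value $\cost(z)$. Indeed, take $Q_{ij}$ to be the point mass at $z_iz_j^{-1}$ and $\xi_i=z_iz_r^{-1}$, and note that $D_{ij}(ab^{-1})=\rho(z_i^{-1}a,z_j^{-1}b)$. By the symmetry in (C1), reversing a line and inverting its reading does not change $q_l$.

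Constraint (C3) is a local distribution constraint in the style of \cite{SA}, and it has a compact linear description. Given $W$ and $r$, a \emph{pattern} $\sigma$ selects some of the lines meeting $W$ and gives each a value $g_l$ with $\rho(g_l,y_l)<1$, in such a way that the equations $z_iz_j^{-1}=g_l$ have a common solution. Let $\rho_l(\sigma)=\rho(g_l,y_l)$ if $l$ is selected, and $\rho_l(\sigma)=1$ otherwise. We require nonnegative variables with
\begin{align*}
&\textstyle\sum_g\pi(\sigma,i,g)=\pi(\sigma),\qquad\sum_\sigma\pi(\sigma,i,g)=Q_{ir}(g),\qquad\sum_\sigma\pi(\sigma)\rho_l(\sigma)\le q_l,\\
&\pi(\sigma,i,g_lg)=\pi(\sigma,j,g)\quad\text{whenever $\sigma$ selects } l=(i,j).
\end{align*}
Given $\xi$, recording its pattern produces such variables. Conversely, draw $\sigma$ from $\pi$. In each connected component of the selected lines, isolated vertices included, draw the value of one vertex $i$ from $\pi(\sigma,i,\cdot)/\pi(\sigma)$ and propagate it. This produces $\xi$. There are at most $(\omega+1)^{\Delta s}$ patterns, and each vertex lies in at most $(e\Delta)^k$ connected sets of size $k$. With Lemma \ref{lem:diff}(c), these counts give the running time stated in Theorem \ref{thm:main}.

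The algorithm has five steps.

\emph{Step 1 (bounded degree).} Following \cite{PY}, replace each vertex by a cloud with one vertex for each incident line. Inside each cloud place a graph of degree at most $\Delta-1$ whose Laplacian spectral gap is at least $1$. Such graphs are obtained by repeating the edges of the expanders in \cite[Lemma 2.1]{Dinur}. The new lines report the identity and are never bad. The new graph has $2n$ vertices.

\emph{Step 2 (peeling).} For $h=0,1,\dots$, put $t_h=2^ht_0$. While the current graph is nonempty and not $t_h$-diffusive, delete a set given by Lemma \ref{lem:diff}, and call it a piece of stage $h$. Let $G_h$ be the graph that remains. By Lemma \ref{lem:diff}(c), the process ends with the empty graph. This step does not look at the readings.

\emph{Step 3 (small pieces).} In each piece of stage $0$, assign states by propagating the readings along a spanning forest.

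\emph{Step 4 (large pieces).} For each nonempty $G_h$, solve (\ref{eq:sdp}) on all of $G_h$, with $t=t_h$. In each piece of stage $h+1$, keep only the lines with $q_l\le t_h^{-2}$. In the graph of kept lines, grow a ball until one more step would increase its size by a factor of at most $1+\sqrt\lambda$. Propagate the readings along a breadth-first tree of the ball, remove the ball, and repeat.

\emph{Step 5 (output).} For each cloud, output the state of a cloud vertex that has the least total distance to the states of the others.

The idea of discarding the lines that a relaxation fits poorly appears in \cite{KMM}, and rounding by ball growing is standard (see \cite{GT}).

\subsection{Analysis of the Semidefinite Program}\label{sub:sdp}
On a sparse graph, the true state need not be close to optimal. Small clusters of bad lines can let a false state save a constant times $n$. The rounding, however, needs an accuracy that improves with $t$. We will therefore compare the optimum with a hybrid state, which copies the optimum inside the clusters and equals the truth outside them. The savings then cancel exactly.

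In this subsection the graph is $t$-diffusive with $t\ge t_0$. It has $N$ vertices and degree at most $\Delta$, and $K$ is $p$-random. Put
\[
c=\frac{\lambda}{2\Delta},\qquad\kappa=\frac{c\lambda}{144},\qquad\alpha=\frac{c}{(1+\Delta)(1+\Delta/\kappa)},\qquad\gamma=e\Delta2^{\Delta}p^{\alpha/2}.
\]
We take $t_0$ large enough that $s\le e^{\lambda t/2}$ for all $t\ge t_0$, and $p$ small enough that $\gamma\le1/8$.

Let $B$ be the set of endpoints of bad lines. Call a nonempty connected vertex set $U$ \emph{dense} if $|U\cap B|\ge\alpha|U|$. Such a set meets at least $\alpha|U|/2$ bad lines, which has probability at most $2^{\Delta|U|}p^{\alpha|U|/2}$. Hence for every vertex $i$,
\begin{equation}\label{eq:dense}
\E\,\#\{U\ni i:\ U\text{ dense},\ |U|=k\}\le\gamma^k .
\end{equation}
Let $Y$ be the union of all dense sets. By (\ref{eq:dense}), each vertex lies in $Y$ with probability at most $2\gamma$.

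\begin{theorem}\label{thm:sdp}
There is a quantity $\Phi$, depending only on the graph and $K$, such that
\[
\E\Phi\le\frac{22\Delta^2N}{\lambda t^3}
\]
and the following holds. Whenever $\rho(y_l,x_ix_j^{-1})\le t^{-3}$ for all $l\notin K$, every optimal solution of (\ref{eq:sdp}) satisfies
\[
\sum_{l\text{ not meeting }Y}q_l\le\Phi .
\]
\end{theorem}

Let $B_0$ be the set of vertices of $B$ that lie in a dense set of size greater than $s$, and let $B_1=B\setminus B_0$. By (\ref{eq:dense}),
\begin{equation}\label{eq:b0}
\E|B_0|\le2\gamma^{s+1}N\le Nt^{-3}.
\end{equation}
Every dense set that meets $B_1$ has at most $s$ vertices.

The first lemma encloses $B_1$ in small sets whose boundary lines can be drained by a flow with capacity to spare. It adapts expander pruning \cite{SW}, and is used only in the analysis.

\begin{lemma}\label{lem:flow}
There are vertex sets $B_1\subseteq X\subseteq Z$ and a flow in the graph with $X$ deleted, with these properties.
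\begin{itemize}
\item[(a)] Each vertex $i\notin X$ supplies $\cut(i,X)$ units and absorbs an amount $\nu(i)\in[0,\kappa]$. Each line carries at most $1-c$ units.
\item[(b)] All supply, absorption and flow lie inside $Z$.
\item[(c)] Every connected component of $Z$ is dense, has at most $s$ vertices, and has positive total absorption.
\end{itemize}
\end{lemma}

\begin{proof}
Start from $X=B_1$. As long as some set $A$ disjoint from $X$ satisfies
\begin{equation}\label{eq:violate}
\cut(A,X)>(1-c)\,\cut(A,\overline{X\cup A})+\kappa|A|,
\end{equation}
add it to $X$. Both sides are additive over the components of $A$, so we may take $A$ connected. We claim that every component $W$ of $X$ always satisfies
\begin{equation}\label{eq:inv}
|\partial W|\le\Delta|W\cap B_1|+\tfrac\lambda2|W|,\qquad|W|\le s .
\end{equation}
By Lemma \ref{lem:diff}(a), these two inequalities imply $|W\cap B_1|\ge c|W|$.

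The claim holds initially, because each component of $B_1$ is dense. Suppose that adding $A$ merges it with components $W_1,\dots,W_k$ to form $W$. By (\ref{eq:violate}), the total boundary increases by at most $c\Delta|A|=\lambda|A|/2$, so the first inequality persists. Also $\kappa|A|<\Delta\sum_j|W_j|$, so
\[
|W|\le(1+\Delta/\kappa)\,|W\cap B_1|/c .
\]
Thus $W$ is dense and meets $B_1$, which gives $|W|\le s$.

When the process stops, no set satisfies (\ref{eq:violate}). The max-flow min-cut theorem then gives a flow with property (a). Choose one for which the sum of the amounts carried by the lines is least, and let $X'=\{i:\nu(i)=\kappa\}$. Every vertex that sends flow along a line belongs to $X'$, since otherwise part of a flow path could be ended there. Let $Z$ consist of $X\cup X'$ and all its neighbors. This gives (b).

In a component $U$ of $Z$, absorption equals supply, so $|X'\cap U|\le\Delta|X\cap U|/\kappa$. Therefore
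\[
|U|\le(1+\Delta)(1+\Delta/\kappa)|X\cap U|\le|U\cap B_1|/\alpha .
\]
So $U$ is dense and $|U|\le s$. It contains a component of $X$, whose boundary is nonempty by Lemma \ref{lem:diff}(a). Its supply is therefore positive.
\end{proof}

The second lemma says that a function built from low frequencies cannot concentrate its variation on the dense sets. Let $\mathcal W$ be the span of the eigenvectors of $L$ with eigenvalues at most $\lambda$. Let $w_l$ be the sum of $|U|^2$ over all dense sets $U$ of size at most $s$ that contain both ends of $l$.

\begin{lemma}\label{lem:low}
If $t_0$ is large enough in terms of $\lambda$, there is $\Xi\ge0$, depending only on the graph and $K$, with $\E\Xi\le Nt^{-3}$ and the following property. For every map $\Lambda$ from the vertices to a Euclidean space whose coordinates all lie in $\mathcal W$,
\[
\sum_lw_l\min(1,\|\nabla_l\Lambda\|^2)\le2\mathcal E(\Lambda)+2\Xi .
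\]
\end{lemma}

\begin{proof}
By (\ref{eq:dense}), $\E w_l\le\sum_kk^2\gamma^k\le1$. Let $\mathcal F$ be the family of sets $\{l:|\nabla_lf|>1\}$ with $f\in\mathcal W$, and put
\[
\Xi=\max_{F\in\mathcal F}\sum_{l\in F}(w_l-\E w_l).
\]
The empty set belongs to $\mathcal F$, so $\Xi\ge0$.

Write $\delta=e^{-\lambda t/2}$. A member of $\mathcal F$ is determined by the set of adjacent ordered pairs on which $f_i-f_j-1>0$. There are at most $\Delta N$ such pairs. By Lemma \ref{lem:diff}(b), these positivity sets have VC dimension at most $\dim\mathcal W+1\le2\delta N$. The Sauer--Shelah lemma gives $\ln|\mathcal F|\le2\delta N\ln(e\Delta/\delta)$.

Changing whether one line is bad affects at most $2s(e\Delta)^s$ connected sets of size at most $s$. It therefore changes $\sum_{l\in F}w_l$ by at most $2\Delta s^4(e\Delta)^s\le t^{C}$, for an absolute constant $C$. The bounded differences inequality and the maximal inequality for subgaussian variables \cite{BLM} now give
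\[
\E\Xi\le t^C\sqrt{\Delta N\ln|\mathcal F|}\le Nt^C\sqrt{2\Delta\delta\ln(e\Delta/\delta)} .
\]
Since $\delta$ is exponentially small in $t$, this is at most $Nt^{-3}$ for $t\ge t_0$.

For $f\in\mathcal W$ and $0<\theta<1$, the set $\{l:(\nabla_lf)^2>\theta\}$ belongs to $\mathcal F$. Integrating over $\theta$ yields
\[
\sum_lw_l\min(1,(\nabla_lf)^2)\le\mathcal E(f)+\Xi .
\]
Apply this to $f=\langle g,\Lambda\rangle$, where $g$ is a standard Gaussian vector, and average over $g$. For a standard normal $\zeta$ we have $\E\min(1,\zeta^2)>1/2$, and so $\E\min(1,a^2\zeta^2)\ge\frac12\min(1,a^2)$. The lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:sdp}}\hspace*{1em}
Fix an optimal solution, and put $d(i,j)=D_{ij}(x_ix_j^{-1})$. By (C1) there are unit vectors $\Psi_i$ with $d(i,j)=\frac12\|\Psi_i-\Psi_j\|^2$. By (C2), $d$ satisfies the triangle inequality.

Take $X$, $Z$ and $\nu$ from Lemma \ref{lem:flow}, and call a line \emph{exterior} if it does not meet $X$. For a component $U$ of $Z$, let $\nu_U$ be the restriction of $\nu$ to $U\setminus X$, normalized to a probability measure. For $i\in U\setminus X$, put $\varphi(i)=\E_{r\sim\nu_U}d(i,r)$. Define
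\begin{align*}
D&=\sum_{l\text{ exterior}}d(i,j),&S&=\sum_{i\in Z\setminus X}\cut(i,X)\varphi(i),\\
b&=\sum_{l\text{ exterior}}\rho(y_l,x_ix_j^{-1}),&T&=\sum_{i\in Z\setminus X}\nu(i)\varphi(i).
\end{align*}
An exterior bad line has its ends in $B_0$, so
\begin{equation}\label{eq:b}
b\le\Delta|B_0|+\Delta Nt^{-3}.
\end{equation}

\emph{Comparison with the hybrid state.} Put $z_i=x_i$ for $i\notin X$. For each component $W$ of $X$, let $U$ be the component of $Z$ containing it. Draw $r\sim\nu_U$, draw $\xi$ from (C3) for the pair $(W,r)$, and put $z_i=\xi_ix_r$ for $i\in W$.

A line inside $W$ has expected cost at most $q_l$. For a line $l=(i,j)$ with $i\in W$ and $j\notin X$, invariance of the metric gives
\[
\rho(\xi_ix_rx_j^{-1},y_l)\le\rho(\xi_i\xi_j^{-1},y_l)+\rho(\xi_j,x_jx_r^{-1}),
\]
so its expected cost is at most $q_l+\varphi(j)$. The exterior lines cost $b$ in total. The optimal value $\sum_lq_l$ is at most $\E\,\cost(z)$. Cancelling the lines that meet $X$, we obtain
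\begin{equation}\label{eq:hybrid}
\sum_{l\text{ exterior}}q_l\le S+b .
\end{equation}
Since $d(i,j)\le q_l+\rho(y_l,x_ix_j^{-1})$, it follows that $D\le S+2b$.

\emph{Use of the flow.} Across a line $(i,j)$ that carries flow, $\varphi$ changes by at most $d(i,j)$. Multiply the conservation law at each vertex by $\varphi$ and sum. This gives $S\le T+(1-c)D$. Combining it with $D\le S+2b$, we find
\begin{equation}\label{eq:DS}
\max(D,S)\le(T+2b)/c .
\end{equation}

\emph{Bounding $T$.} Let $M_U=\E_{r\sim\nu_U}\Psi_r$. Define $\tilde\Psi$ to equal $M_U$ on $X\cap U$, and $\Psi$ outside $X$. For $i\in U\setminus X$ we have $\|\Psi_i-M_U\|^2\le2\varphi(i)$. Hence
\begin{equation}\label{eq:energy}
\mathcal E(\tilde\Psi)\le2D+2S\le4(T+2b)/c .
\end{equation}
Let $\Lambda$ be the coordinatewise orthogonal projection of $\tilde\Psi$ onto $\mathcal W$, and let $\Theta_i$ be the point of the unit ball nearest to $\Lambda_i$. Projection onto the unit ball does not increase distances, and it fixes each $\tilde\Psi_i$. Therefore
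\begin{equation}\label{eq:high}
\sum_i\|\tilde\Psi_i-\Theta_i\|^2\le\sum_i\|\tilde\Psi_i-\Lambda_i\|^2\le\mathcal E(\tilde\Psi)/\lambda .
\end{equation}
Also $\|\nabla_l\Theta\|^2\le4\min(1,\|\nabla_l\Lambda\|^2)$ and $\mathcal E(\Lambda)\le\mathcal E(\tilde\Psi)$. By Lemma \ref{lem:low},
\begin{equation}\label{eq:lowpart}
\sum_lw_l\|\nabla_l\Theta\|^2\le8\mathcal E(\tilde\Psi)+8\Xi .
\end{equation}

The contribution of $U$ to $T$ equals $\sum_{i\in U\setminus X}\nu(i)\|\Psi_i-M_U\|^2$. It does not decrease if we replace the mean $M_U$ by $\Theta_k$, for any fixed $k\in U$. Since $U$ is connected, every $i\in U$ satisfies
\[
\|\Theta_i-\Theta_k\|^2\le|U|\sum_{l\text{ inside }U}\|\nabla_l\Theta\|^2 .
\]
Moreover $\nu\le\kappa$, and $w_l\ge|U|^2$ for every line inside $U$. Using (\ref{eq:high}) and (\ref{eq:lowpart}), we get
\begin{align*}
T&\le2\kappa\sum_i\|\tilde\Psi_i-\Theta_i\|^2+2\kappa\sum_lw_l\|\nabla_l\Theta\|^2\\
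&\le\frac{18\kappa}{\lambda}\mathcal E(\tilde\Psi)+16\kappa\Xi\ \le\ \frac c8\,\mathcal E(\tilde\Psi)+\frac\Xi2 .
\end{align*}
With (\ref{eq:energy}), this gives $T\le2b+\Xi$. By (\ref{eq:hybrid}), (\ref{eq:DS}) and (\ref{eq:b}),
\[
\sum_{l\text{ exterior}}q_l\le\frac{5b+\Xi}{c}\le\frac{5\Delta|B_0|+5\Delta Nt^{-3}+\Xi}{c}=:\Phi .
\]
Since $X\subseteq Z\subseteq Y$, every line not meeting $Y$ is exterior. The bound on $\E\Phi$ follows from (\ref{eq:b0}) and Lemma \ref{lem:low}.
\hfill\rule{7pt}{7pt}

\subsection{Proof of Theorem \ref{thm:main}}
Give every cloud vertex the true state of its original vertex. We first bound the cost on the new graph after Step 4. Every bound below depends only on $K$, so it holds simultaneously for all $x$ and $y$ satisfying (\ref{eq:noise}). Constants in $O(\cdot)$ are absolute, and every line costs at most $1$.

By Lemma \ref{lem:diff}, $O(\sqrt\lambda\,n)$ lines join different pieces. By the stopping rule for the balls, $O(\sqrt\lambda\,n)$ kept lines join different balls.

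A piece of stage $0$ has at most $\Delta^{t_0}$ vertices, so it contains a bad line with probability at most $p\Delta^{t_0+1}$. If it contains none, summing (\ref{eq:noise}) around a fundamental cycle shows that each of its lines costs at most $p\Delta^{t_0}$. These pieces contribute $O(p\Delta^{t_0}n)$ in expectation.

Next consider a nonempty $G_h$, and write $t=t_h$. This graph does not depend on $K$. If $p\le\lambda^3$, Lemma \ref{lem:diff}(c) shows that the noise in (\ref{eq:noise}) is at most $t^{-3}$. So Theorem \ref{thm:sdp} applies to $G_h$. A line in a piece of stage $h+1$ meets the corresponding set $Y$ with probability at most $4\gamma$. Of the lines not meeting $Y$, at most $t^2\Phi$ are discarded. Each line lies in at most one piece, so the expected number of discarded lines over all stages is
\[
O(\gamma n)+\sum_hO\Big(\frac n{\lambda t_h}\Big)=O\Big(\gamma n+\frac n{\lambda t_0}\Big).
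\]

It remains to consider the kept lines inside a ball. A piece of stage $h+1$ has at most $\Delta^{2t}$ vertices, so each ball in it has radius $O(t/\sqrt\lambda)$. Tree lines cost nothing. Any other kept line in the ball closes a cycle of $O(t/\sqrt\lambda)$ kept lines. Let $g$ be the product of the readings around this cycle, starting at a vertex $i$. By invariance of the metric, the line costs $\rho(1,g)$. By (C2),
\[
\rho(1,g)=D_{ii}(g)\le\sum_{l\text{ on the cycle}}q_l=O\Big(\frac1{\sqrt\lambda\,t}\Big).
\]

Altogether, the expected worst-case cost after Step 4 is
\begin{equation}\label{eq:total}
O\Big(\sqrt\lambda+\frac1{\lambda t_0}+\gamma+p\Delta^{t_0}\Big)\,n .
\end{equation}

Finally, admissibility lets us write $\rho$ as half a squared Euclidean distance. In a cloud with $k$ vertices and assigned states $z_a$, the spectral gap then gives
\[
\frac1k\sum_{a,b}\rho(z_a,z_b)\le2\sum_{(a,b)\text{ a line of the cloud}}\rho(z_a,z_b).
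\]
The representative chosen in Step 5 has total distance to the others at most the left side. Each cloud vertex meets exactly one original line. So the cost of $\hat x$ on $G$ is at most twice the cost after Step 4. Choosing $\lambda$, then $t_0$, then $p$, we can make twice (\ref{eq:total}) at most $\eta n$. None of these choices involves $G$, $\Gamma$ or $\rho$.
\hfill\rule{7pt}{7pt}

\section{Application to AC Power Networks}\label{sec:power}
Bus $i$ has voltage magnitude $E_i>0$ and angle $\delta_i$. In the model used in \cite{XWCT}, the real and reactive flows on line $(i,j)$ satisfy
\[
P_{ij}+\iota Q_{ij}=E_iE_jY_{ij}e^{\iota(\theta_{ij}+\delta_i-\delta_j)}-E_i^2\big(Y_{ij}e^{\iota\theta_{ij}}-Y_{si}e^{\iota\theta_{si}}\big).
\]
Here $\iota^2=-1$, the line and shunt admittances are known, and $Y_{ij}\ne0$.

We assume that each line has its own meter, which reports $(E_i,P_{ij},Q_{ij})$. Solving the equation for $E_je^{\iota(\delta_i-\delta_j)}$ converts a report into values of $E_i$, $E_j$, and $\delta_i-\delta_j$ modulo $2\pi$. Call the report \emph{$\epsilon$-accurate} if each of these three values is within $\epsilon$ of the truth. A report that cannot be converted is given arbitrary values.

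\begin{theorem}\label{thm:ac}
For every $0<\eta<1$ there are constants $p,C>0$ with the following property. Consider any network with $n$ lines metered as above, any known $0<\epsilon<1$, and a $p$-random set $K$. Suppose that all reports outside $K$ are $\epsilon$-accurate. The state and the reports are otherwise arbitrary and may depend on $K$. Then, in time polynomial in $n$ and $1/\epsilon$, one can compute a state $(\hat E,\hat\delta)$ such that all lines $(i,j)$, apart from at most $\eta n$ in expectation, satisfy
\[
|\hat E_i-E_i|\le\epsilon,\qquad|\hat E_j-E_j|\le\epsilon,\qquad\big|(\hat\delta_i-\hat\delta_j)-(\delta_i-\delta_j)\big|\le C\epsilon\log^3(2n).
\]
The last distance is taken modulo $2\pi$.
\end{theorem}

\begin{proof}
Let $\hat E_i$ be a median of the values of $E_i$ obtained from the incident lines. It is within $\epsilon$ of $E_i$ unless at least half of those lines are bad. The buses where this happens meet at most $4|K|$ lines in total.

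Let $p_1$ be the constant of Theorem \ref{thm:main} for $\eta/2$. Put
\[
p=\min(p_1,\eta/10),\qquad k=\lceil2\pi/\epsilon\rceil,\qquad w=\lceil4\log^3(2n)/p_1\rceil .
\]
If $2w>k$, then $w\epsilon>\pi$ and any angles will do. Otherwise, round the angles and the readings to the grid $(2\pi/k)\mathbb Z_k$. On a line outside $K$, the rounded reading is within four grid steps of the difference of the rounded true angles.

Give $\mathbb Z_k$ the metric $\rho(a,b)=\min(1,|a-b|/w)$, where $|a-b|$ is cyclic distance. Then $w(1-\rho(a,b))$ is the inner product of the indicators of the two arcs of $w$ points starting at $a$ and $b$. So $\rho$ is admissible, and (\ref{eq:noise}) holds with $p_1$. The width is $2w-1$, so $\omega^{\log\log(4n)}=n^{o(1)}$ and the running time is as claimed.

By Theorem \ref{thm:main}, the expected number of lines of cost $1$ is at most $\eta n/2$. On every other line outside $K$, the estimated angle difference is within $(w+2)\epsilon$ of the true one. The expected number of exceptional lines is therefore at most $\eta n/2+5pn\le\eta n$.
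\end{proof}

\textbf{Remarks}: Suppose that the true angles can be chosen as real numbers with $|\delta_i-\delta_j|<\pi-\epsilon$ on every line. Then the principal values of the converted readings follow the linear model of Section \ref{sec:linear}. In that case the linear program (\ref{eq:lav}) suffices, and without noise it is exact on all but an expected $\eta n$ lines. Theorem \ref{thm:ac} also covers operating points whose angles wind around cycles of the network. Whether a similar threshold exists for arbitrary placements of injection meters is not settled here.

\end{document}
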